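# A Short Proof of Sonoda's Ridgelet Limit Theorem by Duality

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

This note gives a new proof of the main theorem of Sonoda's blueprint [S]. A two-layer network with $M$ bounded units is trained by noisy gradient descent, with weight decay $\lambda$ and temperature $\beta$, on $N$ i.i.d. examples with bounded labels. As in [S], the regression function is assumed to be representable over a fixed hidden law $\nu_0$, and the dynamics is assumed to be ergodic. The theorem says that the learned coefficient measure, tested against any bounded measurable function, tends to $u^\dagger\nu_0$, where $u^\dagger$ is the minimum-norm ridgelet transform. The limits are $t\to\infty$, then $M\to\infty$, then $N\to\infty$, and finally $\lambda\to0$ with $\lambda/\beta\to0$.

In [S] this is Theorems 555–556, assembled from the three stages in Theorems 409–427 and 554. Theorems 13, 15, 16 and 17 below prove every stage and the conclusion, without using any result of [S]. The topological assumptions and the Rademacher complexity hypothesis of [S] are not needed. The other topics of [S], such as rates under source conditions and log-Sobolev inequalities, are not treated.

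The proof minimizes a strongly convex dual function on $L^2(P_X)$ instead of the free energy on measures. For a representable target, this function is a penalized squared distance to $u^\dagger$ itself. Strong convergence to $u^\dagger$ therefore follows by evaluating it at a trial point. A second trial point gives the sample-size bound.

| Part | In [S] | Here |
|---|---|---|
| Existence and Gibbs form | tightness, lower semicontinuity, Prokhorov, perturbation | the dual gradient vanishes |
| $N\to\infty$ | symmetrization, contraction, McDiarmid, and covering numbers for tanh | one trial point and Hoeffding's lemma |
| $\lambda,\ \lambda/\beta\to0$ | energy comparison, truncation, passage from inner products to norms | one trial point and Hoeffding's lemma |
| $M\to\infty$ | decomposition of the particle free energy, Donsker–Varadhan | a pointwise density bound |

**Earlier work.** The duality is the classical one of maximum entropy on the mean (see [V]). Oko et al. [O] and Nitanda, Wu and Suzuki [NWS] used it for mean-field networks, and [NWS] expresses the duality gap as a relative entropy. Theorem 11 is a form of that identity. Estimating a dual minimizer by comparison with a trial point is the method of Dudík, Phillips and Schapire [DPS] in density estimation and of Grasmair [G] in Tikhonov regularization. The contribution here is the choice of trial points and the estimates that make this method prove the whole theorem.

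The particle step is close to Nitanda [N] and to [S, Theorem 537]. Its density formula is stated for bounded features by Sharrock et al. [SMFK, Proposition 2.4]. From [S] come the Gaussian completion of the square, the treatment of a sample as a population, the approximation of $u^\dagger$ by functions $S^*h$ (compare its Theorems 418 and 771), and the truncation used for $t\to\infty$. Ridgelet limits of ridge-regularized minimizers were obtained earlier by Sonoda, Ishikawa and Ikeda [SII].

## Chapter 2. Setting

Sections 2.1–2.3 recall the objects of [S]. Section 2.4 introduces the two objects on which the proof rests.

### 2.1 Feature maps and particle measures

**Definition 1.** Fix measurable spaces $\mathcal X$ and $Z$ and a jointly measurable map $(z,x)\mapsto\varphi_z(x)\in[-1,1]$, for example $\tanh(w^\top x-b)$. Fix also probability measures $\nu_0$ on $Z$ and $P_X$ on $\mathcal X$, and a target $f\in L^2(P_X)$.

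Unlabelled norms and inner products are those of $L^2(P_X)$, and a subscript $\nu$ refers to $L^2(\nu)$. We write $\|v\|_\infty=\sup_Z|v|$, and $\|\gamma\|_{\mathcal M}=|\gamma|(Z)$ for a signed measure $\gamma$.

**Definition 2.** Let $\rho$ be a law of $(a,z)\in\Theta:=\mathbb R\times Z$ with $\int|a|\,d\rho<\infty$. Its *coefficient measure* $\Pi\rho$ and its *realization* $F_\rho$ are given by
$$\int g\,d\Pi\rho=\int a\,g(z)\,d\rho\quad(g\text{ bounded measurable}),\qquad F_\rho(x)=\int a\,\varphi_z(x)\,d\rho .$$
For $\theta\in\Theta^M$ put $\rho_\theta:=\frac1M\sum_\ell\delta_{\theta_\ell}$.

### 2.2 Synthesis, analysis and ridgelet transforms

**Definition 3.** Put $S_\nu u:=\int u(z)\varphi_z\,\nu(dz)$ and $(S^*h)(z):=\langle\varphi_z,h\rangle$. Cauchy–Schwarz and Fubini give
$$\|S^*h\|_\infty\le\|h\|,\qquad \int S^*h\,d\Pi\rho=\langle h,F_\rho\rangle,\tag{1}$$
and show that $S^*$ is the adjoint of $S_\nu:L^2(\nu)\to L^2(P_X)$ for every probability measure $\nu$. With $K_\nu:=S_\nu S^*\ge0$, the *regularized ridgelet transform* is $R_{\lambda,\nu}f:=S^*(K_\nu+\lambda)^{-1}f$.

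**Definition 4.** Assumption **(R)** is $f\in\operatorname{ran}S_{\nu_0}$. Under (R), the *canonical ridgelet transform* $u^\dagger$ is the solution of $S_{\nu_0}u=f$ of least norm. It lies in $(\ker S_{\nu_0})^\perp$, which is the closure of $\operatorname{ran}S^*$ in $L^2(\nu_0)$.

### 2.3 Free energy, samples and finite width

**Definition 5.** For $\lambda,\beta>0$ put $\kappa:=\lambda/\beta$ and $\mu_U:=\mathcal N(0,1/\kappa)\otimes\nu_0$. On $\mathcal D:=\{\rho:\mathrm{KL}(\rho\|\mu_U)<\infty\}$ the *risk* and the *free energy* are
$$L(\rho):=\tfrac12\|F_\rho-f\|^2,\qquad\mathcal F(\rho):=L(\rho)+\beta\,\mathrm{KL}(\rho\|\mu_U).$$
They are well defined: for $p=d\rho/d\mu_U$, Young's inequality $p|a|\le p\log p-p+e^{|a|}$ gives $\int|a|\,d\rho<\infty$.

**Definition 6.** Assumption **(B)** is that $(x_i,y_i)_{i\le N}$ are i.i.d. copies of $(X,Y)$, where $X\sim P_X$, $|Y|\le Y_{\max}$ a.s., and $f=\mathbb E[Y\mid X]$. We discard the null set of samples on which some $|y_i|>Y_{\max}$, and put
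$$A:=\frac1\kappa+\frac{Y_{\max}^2}{\lambda^2},\qquad B:=\frac{Y_{\max}}\lambda+\frac{Y_{\max}}{\lambda^2}.$$
The *empirical problem* is the instance of Definitions 1–3 and 5 with the uniform law on $\{1,\dots,N\}$, the feature $\varphi_z(x_i)$ and the target $y=(y_i)$. Its objects carry a subscript $N$. It has the same $\mu_U$ and $\mathcal D$.

**Definition 7.** The $M$-particle Gibbs measure of a sample is
$$\pi_M\propto e^{-ML_N(\rho_\theta)/\beta}\mu_U^{\otimes M}.$$
Laws $(\mu_t)_{t\ge0}$ on $\Theta^M$ satisfy **(E)** if $\mu_t\to\pi_M$ in total variation and $\sup_t\mathbb E_{\mu_t}\frac1M\sum_\ell a_\ell^2<\infty$. This is [S, Definition 133]. Both there and here, noisy gradient descent enters the main theorem only through (E).

### 2.4 Gaussian tilts and the dual function

**Definition 8.** For bounded measurable $v:Z\to\mathbb R$ put
$$\Lambda(v):=\frac1\kappa\log\int e^{\kappa v^2/2}d\nu_0,\qquad\nu[v]:=e^{\kappa(v^2/2-\Lambda(v))}\nu_0,$$
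$$\rho[v]:=e^{\kappa(av(z)-\Lambda(v))}\mu_U=\nu[v](dz)\,\mathcal N(v(z),1/\kappa)(da).\tag{2}$$
The last equality completes the square in $a$. Thus $\rho[v]\in\mathcal D$ has hidden marginal $\nu[v]$, conditional mean amplitude $v$, and coefficient measure $v\,\nu[v]$. Also
$$\int a^2d\rho[v]\le A_v:=1/\kappa+\|v\|_\infty^2.$$

**Definition 9.** The *dual function* on $L^2(P_X)$ is
$$D(h):=\Lambda(S^*h)-\langle h,f\rangle+\tfrac\lambda2\|h\|^2 .$$

## Chapter 3. Basic lemmas

This chapter proves one inequality for the tilts and one identity linking $D$ to $\mathcal F$. Two standard inequalities, used later, are recorded in Chapter 8.

### 3.1 Exponential moments of a tilt

**Theorem 10.** *For bounded measurable $v,g$ put*
$$\psi_v(g):=\log\int e^{ag(z)}d\rho[v]-\int g\,d\Pi\rho[v].$$
*Then*
$$0\le\psi_v(g)\le\log\int e^{A_vg^2}d\nu[v]\le A_v\|g\|_\infty^2,\tag{3}$$
$$\psi_v(\kappa g)=\kappa\Big[\Lambda(v+g)-\Lambda(v)-\int g\,d\Pi\rho[v]\Big]=\mathrm{KL}(\rho[v]\,\|\,\rho[v+g]).\tag{4}$$

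*Proof.* Step 1: let $W=ag(z)$ under $\rho[v]$. Jensen's inequality and the arithmetic–geometric mean inequality give
$$1\le e^{\psi_v(g)}\le\mathbb Ee^{W}\,\mathbb Ee^{-W}\le(\mathbb E\cosh W)^2 .$$
By (2) and $\cosh s\le e^{s^2/2}$,
$$\mathbb E[\cosh W\mid z]=e^{g^2/(2\kappa)}\cosh(vg)\le e^{A_vg^2/2}.$$
Cauchy–Schwarz in $z$ gives (3).

Step 2: the density of $\rho[v+g]$ with respect to $\rho[v]$ is $e^{\kappa(ag-\Lambda(v+g)+\Lambda(v))}$. Integrating this density, and then its logarithm, against $\rho[v]$ gives the two equalities in (4). □

### 3.2 The duality identity

**Theorem 11.** *For all $\rho\in\mathcal D$ and $h\in L^2(P_X)$,*
$$\mathcal F(\rho)+\lambda D(h)=\tfrac12\|F_\rho-f+\lambda h\|^2+\beta\,\mathrm{KL}(\rho\,\|\,\rho[S^*h]).\tag{5}$$

*Proof.* By (1), (2) and $\beta\kappa=\lambda$, the last term equals
$$\beta\,\mathrm{KL}(\rho\|\mu_U)-\lambda\langle h,F_\rho\rangle+\lambda\Lambda(S^*h).$$
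The quadratic term equals $L(\rho)+\lambda\langle h,F_\rho-f\rangle+\frac{\lambda^2}2\|h\|^2$. Add the two. □

## Chapter 4. Structure of the minimizer

Existence, uniqueness and the ridgelet form of the minimizer all come from the critical point of $D$. Assumption (R) is not used.

**Theorem 12.** *The function $D$ has a unique minimizer $h^*$. Put $m^*:=S^*h^*$, $\nu^*:=\nu[m^*]$ and $\rho^*:=\rho[m^*]$. Then $\rho^*$ is the unique minimizer of $\mathcal F$ on $\mathcal D$, and*
$$\lambda h^*=f-F_{\rho^*},\qquad m^*=R_{\lambda,\nu^*}f,\qquad\|m^*\|_\infty\le\|f\|/\lambda,\tag{6}$$
$$\|m^*\|_{\nu^*}^2+\lambda\|h^*\|^2=\langle h^*,f\rangle.\tag{7}$$

*Proof.* Step 1: for $v=S^*h$, (1) and (4) give
$$D(h+k)-D(h)=\langle k,F_{\rho[v]}-f+\lambda h\rangle+\tfrac\lambda2\|k\|^2+\tfrac1\kappa\psi_v(\kappa S^*k).$$
By (3) the last term lies in $[0,\kappa A_v\|k\|^2]$. So $D$ is differentiable, is bounded below (take $h=0$), and satisfies
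$$D(h+k)+D(h-k)-2D(h)\ge\lambda\|k\|^2.$$
Every minimizing sequence is therefore Cauchy, and $D$ has a unique minimizer $h^*$. The gradient vanishes there, which is the first equation in (6).

Step 2: at $h=h^*$ the right side of (5) is $\frac12\|F_\rho-F_{\rho^*}\|^2+\beta\,\mathrm{KL}(\rho\|\rho^*)$. This is nonnegative and vanishes exactly at $\rho=\rho^*$. Hence $\rho^*$ is the unique minimizer of $\mathcal F$.

Step 3: since $F_{\rho^*}=S_{\nu^*}m^*=K_{\nu^*}h^*$, we have $(K_{\nu^*}+\lambda)h^*=f$, and so $m^*=R_{\lambda,\nu^*}f$. Pairing with $h^*$ gives (7). Then (7) and (1) give $\|m^*\|_\infty\le\|h^*\|\le\|f\|/\lambda$. □

Applied to the empirical problem, the theorem defines $h_N^*$, $m_N^*$ and $\rho_N^*$. Under (B), (6) gives
$$A_{m^*}\le A,\qquad A_{m_N^*}\le A,\qquad\sup_x|F_{\rho^*}(x)|\le Y_{\max}/\lambda.\tag{8}$$

## Chapter 5. Sample size: from the empirical to the population minimizer

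The trial point for $D_N$ is the rescaled residual of $\rho^*$ on the sample. The sampling error is then integrated over $z$ against the nonrandom measure $\nu^*$, so no supremum over $z$ has to be controlled.

**Theorem 13.** *Assume (B). For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\Pi\rho_N^*-\Pi\rho^*\|_{\mathcal M}\le e_N:=4\kappa AB\sqrt{\frac{\log(3/\delta)}N}.$$

*Proof.* If $Y_{\max}=0$, both minimizers equal $\mu_U$. Assume $Y_{\max}>0$.

Step 1: put $h_i:=(y_i-F_{\rho^*}(x_i))/\lambda$ and
$$\eta(z):=(S_N^*h)(z)-m^*(z)=\frac1N\sum_i\varphi_z(x_i)h_i-m^*(z).$$
Use (5) for the empirical problem, with $\rho=\rho^*$. Its left side is smallest at $h_N^*$, and the quadratic term on its right side vanishes at $h$. With (4), (3) and (8), this gives
$$\mathrm{KL}(\rho^*\|\rho_N^*)\le\mathrm{KL}(\rho[m^*]\,\|\,\rho[m^*+\eta])\le T:=\log\int e^{\kappa^2A\eta^2}d\nu^*.$$

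Step 2: fix $z$. The variables $\varphi_z(x_i)h_i$ are i.i.d. and lie in $[-B,B]$ by (8). By (B) and (6), their mean is $S^*(f-F_{\rho^*})(z)/\lambda=m^*(z)$. Hoeffding's lemma (Theorem 18) gives $\mathbb Ee^{s\eta(z)}\le e^{s^2B^2/(2N)}$ for all real $s$. Take $s=G\sqrt{N/2}/B$ with an independent standard normal $G$, and average over $G$:
$$\mathbb E\,e^{N\eta(z)^2/(4B^2)}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$

Step 3: put $p:=N/(4\kappa^2AB^2)$, so that $e_N^2=4A\log(3/\delta)/p$. Suppose first that $p\ge1$. Jensen's inequality and Fubini give $\mathbb Ee^{pT}\le\sqrt2$. By Markov's inequality, $T\le\log(3/\delta)/p$ with probability at least $1-\delta$. On this event, Theorem 19 with $\phi=a$ and (8) give
$$\|\Pi\rho_N^*-\Pi\rho^*\|_{\mathcal M}^2\le\Big(\int|a|\,d|\rho_N^*-\rho^*|\Big)^2\le4AT\le e_N^2 .$$
If $p<1$, then $e_N\ge2\sqrt A$. The claim then holds for every sample, because each coefficient measure has norm at most $\sqrt A$. □

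## Chapter 6. Regularization limit: convergence to the canonical ridgelet transform

Under (R), minimizing $D$ is a penalized least-squares fit of $S^*h$ to $u^\dagger$, and the penalties vanish as $\lambda,\kappa\to0$.

**Definition 14.** Under (R), put $U:=\|u^\dagger\|_{\nu_0}$ and define $\omega=\omega(\lambda,\kappa)\ge0$ by
$$\omega^2:=\inf_{h\in L^2(P_X)}\Big\{\|S^*h-u^\dagger\|_{\nu_0}^2+\lambda\|h\|^2+\frac\kappa{16}\|h\|^4\Big\}.$$
Taking $h=0$ shows $\omega\le U$. Moreover $\omega\to0$ as $(\lambda,\kappa)\to(0,0)$. Indeed, by Definition 4 we can fix $h$ so that the first term is as small as desired, and the other two terms then tend to zero.

**Theorem 15.** *Assume (R). For all $\lambda,\beta>0$,*
$$\|m^*-u^\dagger\|_{\nu_0}^2+\tfrac2\lambda L(\rho^*)+\tfrac2\kappa\mathrm{KL}(\nu_0\|\nu^*)\le\omega^2,\tag{a}$$
$$\|m^*\|_{\nu_0}\le\|m^*\|_{\nu^*}\le U,\tag{b}$$
$$\mathcal K:=\mathrm{KL}(\nu^*\|\nu_0)+\mathrm{KL}(\nu_0\|\nu^*)\le\tfrac\kappa2U\omega,\tag{c}$$
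$$\|\Pi\rho^*-u^\dagger\nu_0\|_{\mathcal M}\le e_0:=(1+\sqrt{2\kappa}\,U)\,\omega.\tag{d}$$
*In particular, as $\lambda,\kappa\to0$ in any manner, $m^*\to u^\dagger$ in $L^2(\nu_0)$ and $\Pi\rho^*\to u^\dagger\nu_0$ in total variation. Also $\|m^*\|_{\nu^*}\to U$, $L(\rho^*)=o(\lambda)$ and $\mathcal K=o(\kappa)$.*

*Proof.* Step 1: Hoeffding's lemma for $\kappa v^2/2\in[0,\kappa\|v\|_\infty^2/2]$ under $\nu_0$ gives
$$\tfrac2\kappa\mathrm{KL}(\nu_0\|\nu[v])=2\Lambda(v)-\|v\|_{\nu_0}^2\le\tfrac\kappa{16}\|v\|_\infty^4 .$$
Since $\langle h,f\rangle=\langle S^*h,u^\dagger\rangle_{\nu_0}$,
$$2D(h)+U^2=\|S^*h-u^\dagger\|_{\nu_0}^2+\lambda\|h\|^2+\tfrac2\kappa\mathrm{KL}(\nu_0\|\nu[S^*h]).\tag{9}$$
By (1), the infimum of (9) is at most $\omega^2$. It is attained at $h^*$, where $\lambda\|h^*\|^2=\frac2\lambda L(\rho^*)$ by (6). This is (a).

Step 2: integrating $\log(d\nu^*/d\nu_0)=\kappa(m^{*2}/2-\Lambda(m^*))$ against $\nu^*-\nu_0$ gives
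$$\tfrac2\kappa\mathcal K=\|m^*\|_{\nu^*}^2-\|m^*\|_{\nu_0}^2.$$
Since $\mathcal K\ge0$, (7) yields
$$\|m^*\|_{\nu_0}^2\le\|m^*\|_{\nu^*}^2\le\langle m^*,u^\dagger\rangle_{\nu_0}\le U\|m^*\|_{\nu_0}.$$
This proves (b). It also gives $\frac2\kappa\mathcal K\le\langle m^*,u^\dagger-m^*\rangle_{\nu_0}\le U\omega$, which is (c).

Step 3: write $\Pi\rho^*-u^\dagger\nu_0=(m^*-u^\dagger)\nu_0+m^*(\nu^*-\nu_0)$. The first part has norm at most $\omega$ by (a). For the second, Theorem 19, (a) and (b) give
$$\Big(\int|m^*|\,d|\nu^*-\nu_0|\Big)^2\le4U^2\,\mathrm{KL}(\nu_0\|\nu^*)\le2\kappa U^2\omega^2 .$$
This proves (d). □

Theorem 15 contains [S, Theorems 419–424]. The preparatory statements [S, Theorems 409–418] follow as well:

- The bounds $\mathrm{KL}(\nu^*\|\nu_0)\le\kappa U^2/2$ and $\|F_{\rho^*}-f\|^2\le\lambda U^2$ come from (c), (a) and $\omega\le U$. In particular $\nu^*\to\nu_0$ in total variation.
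- The logarithm of the normalizing constant is $\kappa\Lambda(m^*)=\frac\kappa2\|m^*\|_{\nu^*}^2-\mathrm{KL}(\nu^*\|\nu_0)$, which lies in $[0,\kappa U^2/2]$.
- The remaining statements follow from (a), (b) and Step 3.

## Chapter 7. Dynamics and the order of the limits

The particle Gibbs measure is dominated by $\rho_N^{*\otimes M}$ up to a factor independent of $M$. This gives the last stage, and the three errors are then added.

### 7.1 Long time at finite width

**Theorem 16.** *Fix a sample with $|y_i|\le Y_{\max}$, a width $M\ge1$, and laws $(\mu_t)$ satisfying (E). For every measurable $g$ with $|g|\le C$,*
$$\limsup_{t\to\infty}\mathbb E_{\mu_t}\Big|\int g\,d\Pi\rho_\theta-\int g\,d\Pi\rho_N^*\Big|\le\frac{c_g}{\sqrt M},\qquad c_g:=\frac A{2\beta}+\log2+AC^2 .$$

*Proof.* Write $P:=\rho_N^{*\otimes M}$, and let $\Delta(\theta)$ be the difference inside the absolute value.

Step 1: by (1) and (2), $dP/d\mu_U^{\otimes M}$ is proportional to $e^{\kappa M\langle h_N^*,F_{\rho_\theta}\rangle_N}$. Completing the square with $\lambda h_N^*=y-F_{\rho_N^*}$ gives
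$$\frac{d\pi_M}{dP}=\frac{e^{-H}}{\mathbb E_Pe^{-H}},\qquad H:=\frac M{2\beta}\|F_{\rho_\theta}-F_{\rho_N^*}\|_N^2 .$$
Under $P$, each $F_{\rho_\theta}(x_i)$ is an average of $M$ i.i.d. terms with mean $F_{\rho_N^*}(x_i)$ and variance at most $A$. So $\mathbb E_PH\le A/(2\beta)$. Since $H\ge0$, Jensen's inequality in the denominator gives $d\pi_M/dP\le e^{A/(2\beta)}$.

Step 2: by independence and (3),
$$\mathbb E_Pe^{\pm\sqrt M\Delta}=\exp\big(M\psi_{m_N^*}(\pm g/\sqrt M)\big)\le e^{AC^2}.$$
Jensen's inequality and Step 1 give
$$\sqrt M\,\mathbb E_{\pi_M}|\Delta|\le\log\mathbb E_{\pi_M}e^{\sqrt M|\Delta|}\le c_g .$$

Step 3: by (E), $V:=\sup_t\mathbb E_{\mu_t}\Delta^2$ is finite. For $R>0$ we have $|\Delta|\le\min(|\Delta|,R)+\Delta^2/R$. Convergence in total variation therefore gives
$$\limsup_t\mathbb E_{\mu_t}|\Delta|\le\mathbb E_{\pi_M}|\Delta|+V/R.$$
Let $R\to\infty$. □

### 7.2 The main theorem

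**Theorem 17.** *Assume (B) and (R). For each sample and width, let $(\mu_t)$ satisfy (E). Let $\lambda,\beta>0$, $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $M\ge1$, all $C\ge0$ and all measurable $g$ with $|g|\le C$,*
$$\Big|\int g\,d\Pi\rho_N^*-\int g\,u^\dagger d\nu_0\Big|\le Ce_0+Ce_N,\tag{10}$$
$$\limsup_{t\to\infty}\mathbb E_{\mu_t}\Big|\int g\,d\Pi\rho_\theta-\int g\,u^\dagger d\nu_0\Big|\le Ce_0+Ce_N+\frac{c_g}{\sqrt M}.\tag{11}$$
*Inequality (10) does not need (E). Moreover, given $C$ and $\varepsilon>0$:*

1. *There are $\lambda_0,\kappa_0>0$ such that $Ce_0\le\varepsilon/3$ whenever $\lambda\le\lambda_0$ and $\lambda/\beta\le\kappa_0$.*
2. *For each such $(\lambda,\beta)$ and each $\delta$, there is $N_1$ such that $Ce_N\le\varepsilon/3$ for $N\ge N_1$. The right side of (11) is then at most $2\varepsilon/3+c_g/\sqrt M$.*
3. *If also $M\ge(6c_g/\varepsilon)^2$, a threshold independent of the sample, then on the same event the expectation in (11) is at most $\varepsilon$ for all large $t$.*

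*Proof.* Work on the event of Theorem 13, which involves neither $g$ nor $M$. Theorems 13 and 15(d) give (10), and adding Theorem 16 gives (11). Item 1 holds because $\omega\to0$ as $(\lambda,\kappa)\to(0,0)$. Item 2 holds because $e_N\to0$. In item 3 the right side of (11) is at most $5\varepsilon/6$. □

Theorems 13 and 15–17 give [S, Theorems 425–427 and 554–556]. Those statements display two explicit quantities, and nothing is lost in either.

First, the constant $C_g$ of [S, Definition 135] is $A/(2\beta)+\log2$ plus a term that is at least $4e^{2s+2r}$, where $s=CY_{\max}/\lambda$ and $r=C^2/\kappa$. Since $AC^2=s^2+r\le e^{2s+r}$, we have $c_g\le C_g$.

Second, [S, Theorem 426] bounds $\|\Pi\rho_N^*-\Pi\rho^*\|_{\mathcal M}$, for $N\ge N_1$, by a quantity $2r_N$ of exact order $N^{-1/4}$. Since $e_N=O(N^{-1/2})$, enlarging $N_1$ gives $e_N\le2r_N$.

## Chapter 8. General inequalities

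Both facts below are standard and independent of the setting.

**Theorem 18.** (Hoeffding's lemma [H].) *If a random variable $W$ takes values in an interval of length $\ell$, then $\log\mathbb Ee^{s(W-\mathbb EW)}\le s^2\ell^2/8$ for all $s\in\mathbb R$.*

**Theorem 19.** *For probability measures $p,q$ with $\mathrm{KL}(p\|q)<\infty$ and for $\phi\in L^2(p+q)$,*
$$\Big(\int|\phi|\,d|p-q|\Big)^2\le2\,\mathrm{KL}(p\|q)\int\phi^2\,d(p+q).$$

*Proof.* Identify $p,q$ with their densities for a common dominating measure. Factor $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$. By Cauchy–Schwarz, the left side is at most
$$\int(\sqrt p-\sqrt q)^2\cdot2\int\phi^2(p+q).$$
Finally, $-\log s\ge1-s$ gives
$$\mathrm{KL}(p\|q)=-2\int p\log\sqrt{q/p}\ \ge\ 2-2\int\sqrt{pq}=\int(\sqrt p-\sqrt q)^2 .\qquad\square$$
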